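\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bsig}{\bar{\sigma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bbx}{\overline{x}}
\newcommand{\txb}{\widetilde{\mathbf{x}}}
\newcommand{\tsb}{\widetilde{\mathbf{s}}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ssd}{\texttt{SS\_DSGT}}
\newcommand{\assd}{\texttt{ASS\_DSGT}}
\newcommand{\dsgt}{\texttt{DSGT}}
\newcommand{\sgd}{\texttt{SGD}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
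\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Tight Spectral-Gap Exponents for\\ Snap-Shot Decentralized Stochastic Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snap-shot gradient tracking lets $m$ agents minimize an $L$-smooth and $\mu$-strongly convex objective with one stochastic gradient and one communication round per iteration.
The complexities of its two stochastic versions, \ssd{} and \assd{} \citep{ye2022}, have leading terms $\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\bsig}{\mu\theta^{q}\sqrt\varepsilon}$, where $\theta$ is the spectral gap and $q$ equals $1$ and $1/2$, respectively.
We determine the smallest worst-case exponents that these algorithms can reach on fixed symmetric networks.
For \ssd{}, the exponent $1$ cannot be improved.
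For \assd{} with positive semi-definite mixing, the answer is $1/3$.
It is attained, at the price of a larger lower-order term, by making snap-shots much rarer and raising the gossip momentum beyond its Chebyshev value.
The lower bounds hold for $L\ge4\mu$ and small $\theta$ and $\varepsilon$.
They cover every constant snap-shot probability, every constant momentum in $[0,1]$, every deterministic non-increasing sequence of step sizes at most $1/L$, and every fixed weighted average of the iterates.
They concern these algorithms, not all decentralized methods.
The same construction extends the lower bound $q\ge3/2$ for classical stochastic gradient tracking from constant to non-increasing step sizes.
\end{abstract}

\section{Introduction}

We study a network of $m$ agents that jointly minimize
\begin{equation}
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\RR^d .
\end{equation}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and agent $i$ accesses it through stochastic gradients whose variance, averaged over the agents, is at most $\bsig^2$.
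Communication goes through a fixed symmetric mixing matrix $W$ with spectral gap $\theta$.
Gradient tracking \citep{dilorenzo2016,nedic2017} is a standard way to handle the differences between the $f_i$.
Up to logarithmic factors, the iteration complexities of its stochastic versions have the form
\begin{equation}\label{eq:form}
\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bsig}{\mu\,\theta^{q}\sqrt\varepsilon}\right)+o\big(\varepsilon^{-1/2}\big),
\end{equation}
uniformly in $m$.
The first term is that of centralized stochastic gradient descent (\sgd), so the exponent $q$ measures the cost of the network.

The classical method \dsgt{} has $q=3/2$ \citep{pu2021}.
If $W$ is positive semi-definite, it has $q=1/2$ \citep{koloskova2021}, as does exact diffusion \citep{yuan2023}.
\citet{ye2022} brought two ideas of \citet{song2021} to the stochastic setting.
Their \ssd{} tracks a stored gradient, the snap-shot, which is refreshed with probability $p=\theta$. It achieves $q=1$ without any condition on the signs of the eigenvalues.
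Their \assd{} adds a momentum $\gamma$ to the gossip step. With the Chebyshev value $1-\gamma\asymp\sqrt\theta$ and $p\asymp\sqrt\theta$, it achieves $q=1/2$ for positive semi-definite $W$.

Later work has gone in two directions.
\citet{huang2024} and \citet{huang2025} track a moving average of the gradients, and the latter reach $q=1/4$.
They also prove lower bounds, through the consensus error, for two families of momentum methods.
Closest to our work, \citet{alghunaim2026} show that an eigenvalue near $-1$ forces a factor $\theta^{-3}$, which corresponds to $q=3/2$, in the mean-square error of \dsgt{} with a constant step size.
These lower bounds do not cover random snap-shots or the decreasing step sizes used by \citet{ye2022}.
Two questions therefore remain.
\emph{Are the exponents $1$ and $1/2$ artifacts of the analysis?}
\emph{If not, how far can they be lowered by other choices of $p$, $\gamma$ and the step sizes?}

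We answer both questions for constant $p$ and $\gamma$.
First, for positive semi-definite $W$ with $\theta\le1/8$, we show that \assd{} with $\gamma=1-\theta^{2/3}$ and $p=\theta^{4/3}$ has complexity
\begin{equation*}
\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bsig}{\mu\,\theta^{1/3}\sqrt\varepsilon}+\Big(\frac{L}{\mu\theta^{2/3}}+\frac1{\theta^{4/3}}\Big)\frac1{\varepsilon^{1/3}}\right),
\end{equation*}
where the last term hides the initial error.
The algorithm itself is unchanged.
We know of no earlier worst-case exponent below $1/2$ in this setting for a method whose network average takes one plain \sgd{} step per gossip round.

Second, we construct two-dimensional instances on which the number of iterations must be
\begin{equation*}
\Omega\left(\frac{\sqrt L\,\bsig}{\mu\,\theta^{q}\sqrt\varepsilon}\right),\qquad
q=\tfrac13\ \text{ for \assd},\qquad q=1\ \text{ for \ssd},\qquad q=\tfrac32\ \text{ for \dsgt}.
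\end{equation*}
Here $L\ge4\mu$, the number of agents is any multiple of four, and $\theta$ and $\varepsilon$ are below thresholds that do not depend on $m$.
The bounds hold for all $p\in(0,1]$, all $\gamma\in[0,1]$, all deterministic non-increasing step sizes bounded by $1/L$, and all fixed weighted averages of the iterates.
The instance is chosen before these parameters, so they may be tuned to it.
Thus $1$ and $1/3$ are the exact worst-case exponents of the two snap-shot methods over all such tunings.
In particular, none of these tunings matches the method of \citet{huang2025}.

The main difficulty is that the guarantees concern the objective at the \emph{network average}.
With identical quadratics and additive noise, this average does not depend on the network at all, however much the agents disagree.
We use a piecewise quadratic function that converts disagreement in a steep direction into bias in a flat direction.
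The idea that a jump in curvature turns noise into bias comes from the lower bounds for local \sgd{} of \citet{woodworth2020} and \citet{glasgow2022}.
Coupling the two directions is what lets us handle varying step sizes and obtain the full factor $\sqrt L/\mu$.

\section{Notation and Assumptions}

Bold letters such as $\xb\in\RR^{m\times d}$ stack the local vectors $\xb^{(i)}$ as rows.
We write $\bbx=\frac1m\one^\top\xb$, $\bPi=I-\frac1m\one\one^\top$ and $\xb_\#=[\xb;\xb]\in\RR^{2m\times d}$.
The matrices $\nabla F(\xb)$ and $\nabla F(\xb,\xi)$ have rows $\nabla f_i(\xb^{(i)})$ and $\nabla f_i(\xb^{(i)},\xi^{(i)})$.
The minimizer of $f$ is $x^*$, and $\kappa=L/\mu$.
The norm $\norm{\cdot}$ is the Euclidean, $\ell^2$ or Frobenius norm, and $\norm{\cdot}_2$ is the spectral norm.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants only.

\begin{assumption}\label{ass:noise}
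The samples are independent across agents and iterations. For all $\xb$, we have $\EE\,\nabla F(\xb,\xi)=\nabla F(\xb)$ and $\frac1m\EE\norm{\nabla F(\xb,\xi)-\nabla F(\xb)}^2\le\bsig^2$.
\end{assumption}

\begin{assumption}\label{ass:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{ass:W}
The matrix $W\in[0,1]^{m\times m}$ is fixed, symmetric and doubly stochastic, and $\theta:=1-\norm{W\bPi}_2>0$.
\end{assumption}

We have $\theta=1-\lambda_2(W)$ for positive semi-definite $W$ and for all the networks in our lower bounds.
Gossip with momentum $\gamma$ uses the matrix
\begin{equation*}
\tW=\begin{bmatrix}(1+\gamma)W&-\gamma M\\ I&0\end{bmatrix},\qquad M\in\{W,I\}.
\end{equation*}
\citet{ye2022} define \assd{} with $M=W$, whereas \citet{song2021} use $M=I$. We treat both.

\begin{definition}
The momentum $\gamma=0$ is always admissible. If $W$ is positive semi-definite, then every $\gamma\in[0,1]$ is admissible for $M=W$, and every $\gamma\in[0,1-\theta]$ is admissible for $M=I$.
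\end{definition}

\section{Gradient Tracking with Rare Snap-Shots}\label{sec:upper}

This section expresses the iterates through one scalar sequence per eigenvalue of $W$. It then uses this representation to prove the improved upper bound.

\subsection{Algorithm Description}

\begin{algorithm}[tb]
\caption{\assd{} of \citet{ye2022}, with free parameters}\label{alg}
\small
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, $W$, momentum $\gamma$, probability $p\in(0,1]$, deterministic step sizes $\{\eta_t\}$.
\STATE \textbf{Initialization:} $\txb_0=(\one x_0)_\#$, $\hb_0=\nabla F(\one x_0,\xi_0)$, $\tsb_0=(\hb_0)_\#$.
\FOR{$t=0,1,2,\dots$}
\STATE Let $\xb_t$ be the first $m$ rows of $\txb_t$, and let $\gb_t=\nabla F(\xb_t,\xi_t)$.
\STATE Draw an independent coin $\zeta_t\sim\mathrm{Bernoulli}(p)$, shared by all agents, and set
\begin{align*}
\txb_{t+1}&=\tW\big(\txb_t-\eta_t\big(\tsb_t+(\gb_t-\hb_t)_\#\big)\big),\\
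\hb_{t+1}&=\hb_t+\zeta_t(\gb_t-\hb_t),\\
\tsb_{t+1}&=\tW\tsb_t+(\hb_{t+1}-\hb_t)_\#.
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $\hb_t$ is the stored gradient, which \citet{ye2022} denote by $\nabla F(\mathbf q_t,\xi_\tau)$.
The case $\gamma=0$ is \ssd.
Taking $\gamma=0$ and replacing the snap-shot rule by $\hb_t=\gb_t$ gives \dsgt.

For an eigenvalue $\lambda$ of $W$, define
\begin{equation}\label{eq:ab}
(\alpha,\beta)=\begin{cases}(1-\lambda,\ \gamma\lambda)&\text{if }M=W,\\ ((1+\gamma)(1-\lambda),\ \gamma)&\text{if }M=I,\end{cases}
\qquad b=1-\beta,\qquad
B=\begin{bmatrix}1+\beta-\alpha&-\beta\\1&0\end{bmatrix}.
\end{equation}
Since $1+\beta-\alpha=(1+\gamma)\lambda$, the matrix $\tW$ acts as $B$ on the corresponding eigenspace.
Let $r_j=r_j(\lambda)$ be the first entry of $B^j(1,1)^\top$, let $r_{-1}=1$, and put
\begin{equation*}
\psi_j=r_{j-1}-r_j,\qquad \phi_j=(j-1)\psi_j,\qquad R_j=r_j(W).
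\end{equation*}
The next lemma unrolls the iteration, as \citet{koloskova2021} and \citet{alghunaim2026} do for \dsgt{} with a constant step size.

\begin{lemma}\label{lem:rep}
Fix $0\le n_0\le n$. Put $\eta_t'=\eta_t$ for $t\ge n_0$ and $\eta_t'=0$ otherwise, $E_k=\sum_{t=k}^{n-1}\eta'_t$, and $\hb_{-1}=0$. For Algorithm~\ref{alg} and for \dsgt,
\begin{align}
\xb_n-\big[\tW^{n-n_0}\txb_{n_0}\big]_{1:m}
&=-\sum_{t=0}^{n-1}\eta'_tR_{n-t}(\gb_t-\hb_t)-\sum_{k=0}^{n-1}E_kR_{n-k}(\hb_k-\hb_{k-1})\label{eq:rep1}\\
&=-\sum_{t=0}^{n-1}\eta'_tR_{n-t}\gb_t+\sum_{t=0}^{n-1}E_{t+1}(R_{n-t-1}-R_{n-t})\hb_t.\label{eq:rep2}
\end{align}
Moreover, $\bbx_{t+1}=\bbx_t-\eta_t\overline g_t$.
\end{lemma}

\begin{lemma}\label{lem:r}
Let $\gamma$ be admissible and let $\lambda\ne1$ be an eigenvalue of $W$. Put $\nu(\lambda)=\min\{b,\alpha/b\}$ if $\lambda\ge0$, and $\nu(\lambda)=1-|\lambda|$ otherwise. Then $\nu(\lambda)\ge\theta$, the eigenvalues of $B$ have modulus at most $e^{-\nu(\lambda)/2}$, and
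\begin{equation}\label{eq:r}
|r_j|\le4e^{-\nu(\lambda)j/4},\qquad \sum_{j\ge0}r_j=\frac b\alpha,\qquad \sum_{j\ge0}r_j^2\ge\frac b{2\alpha}+\frac1{4b}.
\end{equation}
For complex $|z|\le1$,
\begin{equation}\label{eq:Phi}
\Phi(z):=\sum_{j\ge1}\phi_jz^j=\frac{\alpha z^2\big(b-\alpha+2\beta(1-z)\big)}{\Delta(z)^2},\qquad
\Delta(z):=\beta(1-z)^2+(b-\alpha)(1-z)+\alpha .
\end{equation}
\end{lemma}

These formulas suggest how to choose the parameters. Let $\nu=1-\gamma$ lie between $\theta$ and $\sqrt\theta$, and measure the mean-square disagreement in units of $\eta_t^2\bsig^2$.
Fresh noise contributes about $1/\nu$.
The noise frozen in the snap-shot is a constant input, which passes with gain $b/\alpha\approx\nu/\theta$ and contributes $\nu^2/\theta^2$.
Finally, the tracker and the iterate oscillate at the same frequencies. Each refresh therefore causes a resonance of height and duration $1/\nu$, which contributes $p/\nu^3$.
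At $\nu=p=\sqrt\theta$, the last two contributions equal $1/\theta$.
At $\nu=\theta^{2/3}$ and $p=\theta^{4/3}$, all three equal $\theta^{-2/3}$.

\subsection{Convergence Analysis}

We now make this calculation rigorous.
Suppose that $\gamma$ is admissible and that some $\nu\in(0,1]$ satisfies, for every eigenvalue $\lambda\ne1$ of $W$,
\begin{equation}\label{eq:cond}
\nu^2\le p\le\nu\le\nu(\lambda)\qquad\text{and}\qquad (b/\alpha-1)^2\le V:=p/\nu^3 .
\end{equation}
With a sufficiently large universal constant $C_0$, we use the step sizes and weights
\begin{equation}\label{eq:steps}
\eta_t=\frac3{\mu(t+t_0)},\qquad\omega_t=(t+t_0)^2,\qquad t_0=\frac{C_0\kappa}\nu+\frac1p .
\end{equation}
Write $e_t=\EE f(\bbx_t)-f(x^*)$, $X_t=\frac1m\EE\norm{\bPi\xb_t}^2$, and
\begin{equation*}
\Lambda_0=\norm{x_0-x^*}^2+\frac1{L^2}\Big(\bsig^2+\frac1m\norm{\nabla F(\one x^*)}^2\Big).
\end{equation*}

\begin{lemma}\label{lem:cons}
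Under Assumptions~\ref{ass:noise}--\ref{ass:W} and Eqs.~\eqref{eq:cond}--\eqref{eq:steps}, there is a universal constant $C$ such that
\begin{equation*}
L\sum_{t<T}\omega_tX_t\le\frac14\sum_{t<T}\omega_te_t+C\Big(\frac{LV\bsig^2T}{\mu^2}+\mu t_0^3\Lambda_0\Big).
\end{equation*}
\end{lemma}

We combine this with the usual descent inequality for the average \citep{koloskova2020,ye2022}.

\begin{lemma}\label{lem:desc}
Under Assumptions~\ref{ass:noise}--\ref{ass:W}, if $\eta_t\le1/(4L)$, then
\begin{equation*}
\EE\norm{\bbx_{t+1}-x^*}^2\le(1-\mu\eta_t)\EE\norm{\bbx_t-x^*}^2-\eta_te_t+2L\eta_tX_t+\eta_t^2\bsig^2/m .
\end{equation*}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:noise}--\ref{ass:W} hold, let $\gamma$ be admissible, and let the parameters satisfy Eqs.~\eqref{eq:cond}--\eqref{eq:steps}. With $S_T=\sum_{t<T}\omega_t$, Algorithm~\ref{alg} satisfies, for all $T\ge1$,
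\begin{equation*}
\frac1{S_T}\sum_{t<T}\omega_t\big(\EE f(\bbx_t)-f(x^*)\big)\lesssim\frac{\bsig^2}{m\mu T}+\frac{LV\bsig^2}{\mu^2T^2}+\frac{\mu t_0^3\Lambda_0}{T^3}.
\end{equation*}
\end{theorem}

\begin{proof}
Multiply the inequality of Lemma~\ref{lem:desc} by $\omega_t/\eta_t=\mu k^3/3$, where $k=t+t_0$. Since $k^3(1-3/k)\le(k-1)^3$, the sum over $t$ telescopes and gives
\begin{equation*}
\sum_{t<T}\omega_te_t\le\frac{\mu t_0^3}3\norm{x_0-x^*}^2+2L\sum_{t<T}\omega_tX_t+\frac{3\bsig^2}{m\mu}\sum_{t<T}(t+t_0).
\end{equation*}
Apply Lemma~\ref{lem:cons} and move $\frac12\sum_t\omega_te_t$ to the left. The claim follows from $S_T\ge T^3/3$ and $S_T\ge\frac1T\big(\sum_{t<T}(t+t_0)\big)^2\ge\frac T2\sum_{t<T}(t+t_0)$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let Assumptions~\ref{ass:noise}--\ref{ass:W} hold, and use the step sizes and weights of Eq.~\eqref{eq:steps}.
\begin{itemize}
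\item If $W$ is positive semi-definite and $\theta\le1/8$, then \assd{} with $1-\gamma=\nu=\theta^{2/3}$, $p=\theta^{4/3}$ and either choice of $M$ reaches accuracy $\varepsilon$ within
\begin{equation*}
T=\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bsig}{\mu\theta^{1/3}\sqrt\varepsilon}+\Big(\frac\kappa{\theta^{2/3}}+\frac1{\theta^{4/3}}\Big)\Big(\frac{\mu\Lambda_0}\varepsilon\Big)^{1/3}\right)
\end{equation*}
iterations.
\item For \ssd{} with $p=\nu=\theta$, we recover the rate of \citet{ye2022}:
\begin{equation*}
T=\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bsig}{\mu\theta\sqrt\varepsilon}+\frac\kappa\theta\Big(\frac{\mu\Lambda_0}\varepsilon\Big)^{1/3}\right).
\end{equation*}
\end{itemize}
\end{corollary}

\begin{proof}
It suffices to check Eq.~\eqref{eq:cond}. In the first case, $\nu\le b\le\nu+1-\lambda$ and $\alpha\ge1-\lambda\ge\theta$. Hence $0<b/\alpha\le1+\theta^{-1/3}\le\theta^{-2/3}$. This gives $\nu(\lambda)\ge\nu$ and $(b/\alpha-1)^2\le\theta^{-2/3}=V$. In the second case, $\nu(\lambda)\ge\theta$ and $|b/\alpha-1|=|\lambda|/(1-\lambda)\le1/\theta=\sqrt V$.
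\end{proof}

\begin{remark}
The $\varepsilon^{-1/3}$ term in the first bound is larger than that of \citet{ye2022}, whose coefficient is $\kappa/\sqrt\theta$. The new parameters help when $m$ is large and $\varepsilon$ is small, so that the middle term dominates.
\end{remark}

\section{Lower Bounds for Snap-Shot Gradient Tracking}\label{sec:lower}

This section shows that neither exponent in Corollary~\ref{cor:upper} can be lowered.
Throughout, $\kappa\ge4$, $\bsig>0$, $m$ is a multiple of four, and $\theta\le\theta_0$ for a sufficiently small universal constant $\theta_0$.
The momentum is admissible, and the step sizes are deterministic with
\begin{equation}\label{eq:mono}
1/L\ge\eta_0\ge\eta_1\ge\dots\ge0 .
\end{equation}

\subsection{Instance Description}

All agents hold the same function of $x=(u,y)\in\RR^2$:
\begin{equation}\label{eq:hard}
f(u,y)=\frac\mu2\left[u^2+y^2+\Big(\frac{\sqrt\kappa}2u-y\Big)_+^2+\Big(-\frac{\sqrt\kappa}2u-y\Big)_+^2\right].
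\end{equation}
The stochastic gradient is $\nabla f(x)+(\bsig\xi,0)$ with $\xi\sim\mathcal N(0,1)$, and $x_0=(0,\bsig/\sqrt{\mu L})$.
The function is continuously differentiable and piecewise quadratic, with Hessians between $\mu I$ and $\mu\,\mathrm{diag}(1+\kappa/2,\,3)\preceq LI$.
Thus Assumptions~\ref{ass:noise} and~\ref{ass:f} hold, $x^*=0$ and $f(x^*)=0$.
We will use two properties:
\begin{equation}\label{eq:props}
|\partial_uf(u,y)|\le L|u|,\qquad \partial_yf(u,y)\le2\mu\Big(y-\frac{\sqrt\kappa}4|u|\Big).
\end{equation}
The first holds because $f$ is $L$-smooth and even in $u$. The second holds because the two positive parts add up to at least $\frac{\sqrt\kappa}2|u|-y$.

Let $P$ be the permutation matrix that swaps agents $2i-1$ and $2i$ for every $i$. For $|\lambda'|\le1-\theta$, the network is
\begin{equation}\label{eq:net}
W=(1-\theta)\frac{I+P}2+\lambda'\,\frac{I-P}2+\theta\,\frac{\one\one^\top}m .
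\end{equation}
It satisfies Assumption~\ref{ass:W} with gap $\theta$, and its eigenvalues are $1$, $1-\theta$ and $\lambda'$.
Divide the agents into consecutive blocks of four.
On each block, $\frac12(1,1,-1,-1)$ and $\frac12(1,-1,1,-1)$, extended by zeros, are unit eigenvectors for $1-\theta$ and $\lambda'$, respectively.

\subsection{Lower Bound Analysis}

By Eq.~\eqref{eq:rep2}, with a constant step size the gradient of age $j$ enters the iterate with weight proportional to $r_j$. The snap-shot in use $j$ steps ago enters with weight proportional to $-\phi_j$.
The following quantity collects these weights sample by sample.

\begin{definition}[Noise factor]\label{def:N}
Let $\chi_1,\chi_2,\dots$ be independent $\mathrm{Bernoulli}(p)$ variables and let $\ell(j)=\min\{k>j:\chi_k=1\}$. For \dsgt, let $\ell(j)=j$ instead. For an eigenvalue $\lambda\neq1$, put $r=(r_k)_{k\ge1}$, $w=(w_k)_{k\ge1}$ with $w_k=\sum_{j\ge1:\,\ell(j)=k}\phi_j$, and
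\begin{equation*}
N(\lambda)=\EE\norm{r-w}.
\end{equation*}
\end{definition}

We first show that the noise factor bounds $D_t:=\frac1m\sum_i\EE|u_t^{(i)}|$ from below on any window of almost constant step sizes. No stability of the iteration is needed.
Let $J=\lceil12\,\theta^{-1}\log(1/\theta)\rceil$ and $K=2J$.

\begin{lemma}\label{lem:window}
Run Algorithm~\ref{alg} or \dsgt{} on the instance~\eqref{eq:hard}, \eqref{eq:net}. Then $D_t\gtrsim\eta_{t-1}\bsig$ for all $t\ge1$.
Next, let $\lambda\in\{1-\theta,\lambda'\}$ satisfy $N:=N(\lambda)\ge1$, and put $\varrho=c_0\theta^2N$ for a small universal constant $c_0>0$. Then $\varrho\le1$, and whenever $n>K$ and $\eta_{n-K}\le(1+\varrho)\eta_n$,
\begin{equation}\label{eq:window}
\eta_n\bsig N\lesssim D_n+D_{n-J}+D_{n-K}+\frac{\eta_nL}{\theta^2}\sum_{k=n-K}^{n-1}D_k .
\end{equation}
\end{lemma}

By Eq.~\eqref{eq:props}, the expected average of $y$ is pushed up towards $\sqrt\kappa D_t/4$. Steps much smaller than $1/(\mu T)$ cannot undo this bias within $T$ iterations. This leads to the next lemma, in which
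\begin{equation*}
T_0=\kappa\,\theta^{-3}\log(1/\theta).
\end{equation*}

\begin{lemma}\label{lem:transfer}
In the setting of Lemma~\ref{lem:window}, for every $T$ and every convex combination $\hat x$ of $\bbx_0,\dots,\bbx_T$ with deterministic weights,
\begin{equation*}
\EE f(\hat x)-f(x^*)\gtrsim\frac{L\bsig^2N^2}{\mu^2(T+T_0)^2}.
\end{equation*}
\end{lemma}

It remains to estimate the noise factor.
The next lemma shows that fresh and stale noise cannot cancel, and that stale noise is bounded below by values of the rational function $\Phi$.

\begin{lemma}\label{lem:N}
For Algorithm~\ref{alg} and every eigenvalue $\lambda\ne1$, we have $1+N(\lambda)\gtrsim\norm r+\EE\norm w$. Moreover, for all $0<s\le p$ and $\omega\in[0,\pi]$,
\begin{equation}\label{eq:test}
\EE\norm w\ge\frac{\sqrt{sp}}{p+\omega}\,\big|\Phi\big((1-s)e^{\ii\omega}\big)\big| .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:lower}
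Let $\kappa\ge4$, $\bsig>0$ and $\theta\le\theta_0$, and let $m$ be a multiple of four. On the instance~\eqref{eq:hard}, \eqref{eq:net}, consider one of the following:
\begin{itemize}
\item \assd{} with any $p\in(0,1]$, either $M$ and any admissible $\gamma$, where $\lambda'=1-\theta^{1/3}$ and $q=1/3$;
\item \ssd{} with any $p\in(0,1]$, where $\lambda'=-(1-\theta)$ and $q=1$;
\item \dsgt, where $\lambda'=-(1-\theta)$ and $q=3/2$.
\end{itemize}
Then for all deterministic step sizes satisfying Eq.~\eqref{eq:mono}, all $T$, and every convex combination $\hat x$ of $\bbx_0,\dots,\bbx_T$ with deterministic weights,
\begin{equation}\label{eq:lower}
\EE f(\hat x)-f(x^*)\gtrsim\frac{L\bsig^2}{\mu^2\,\theta^{2q}\,(T+T_0)^2}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to find $\lambda\in\{1-\theta,\lambda'\}$ with $1+N(\lambda)\gtrsim\theta^{-q}$. For small $\theta_0$ this implies $N(\lambda)\ge1$, and Lemma~\ref{lem:transfer} applies. For the snap-shot methods, Lemma~\ref{lem:N} allows us to bound either $\norm r$ or $\EE\norm w$.

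\medskip\noindent\textbf{\assd.}
Put $\delta=\theta^{1/3}$. Let $\alpha,\beta,b$ belong to $\lambda=1-\theta$, so that $\alpha\in[\theta,2\theta]$ and $b\ge1-\gamma$.

\emph{Case 1: $b\notin[\delta^2,\delta]$.} By Eq.~\eqref{eq:r}, $1+\norm r^2\ge\frac b{4\theta}+\frac1{4b}\ge\frac1{4\delta^2}$.

In the remaining cases $b\in[\delta^2,\delta]$, so $b-\alpha\ge b/2$ and $\beta\ge1/2$. Put $s_0=\theta/(b+\sqrt\theta)\le\sqrt\theta$. For $0<s\le s_0$ we have $0<\Delta(1-s)\le s^2+bs+\alpha\le4\theta$, and Eq.~\eqref{eq:Phi} gives
\begin{equation}\label{eq:slow}
\Phi(1-s)\gtrsim(b+s)/\theta .
\end{equation}

\emph{Case 2: $p\le s_0$.} Take $s=p$ and $\omega=0$ in Eq.~\eqref{eq:test}. Then $\EE\norm w\gtrsim b/\theta\ge1/\delta$.

\emph{Case 3: $s_0<p\le\sqrt\delta$.} Take $s=s_0$ and $\omega=0$. If $b\le\sqrt\theta$, then $s_0\ge\sqrt\theta/2$. Hence $b+s_0\gtrsim b+\sqrt\theta=\theta/s_0$ for every $b$, and Eq.~\eqref{eq:slow} gives $\Phi(1-s_0)\gtrsim1/s_0$. Therefore
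\begin{equation*}
\EE\norm w\gtrsim(ps_0)^{-1/2}\ge(\delta^{1/2}\delta^{3/2})^{-1/2}=1/\delta .
\end{equation*}

\emph{Case 4: $p>\sqrt\delta$.} We switch to the eigenvalue $\lambda'=1-\delta$. Its parameters satisfy $\alpha'\in[\delta,2\delta]$ and $0<b'\le1-\gamma+\delta\le2\delta$. Take $s=\delta$, $\omega=\sqrt{\alpha'}$ and $z=(1-s)e^{\ii\omega}$. Then
\begin{equation*}
1-z=-\ii\omega+\cO(\delta),\qquad \beta'(1-z)^2=-\alpha'+\cO(\delta^{3/2}).
\end{equation*}
It follows that $|\Delta(z)|\lesssim\delta^{3/2}$ and $|b'-\alpha'+2\beta'(1-z)|\gtrsim\sqrt\delta$. Thus $|\Phi(z)|\gtrsim\delta^{-3/2}$. Since $\omega\le\sqrt2\,p$, Eq.~\eqref{eq:test} yields $\EE\norm w\gtrsim\sqrt{\delta/p}\;\delta^{-3/2}\ge1/\delta$.

\medskip\noindent\textbf{\ssd.}
Here $\Phi(z)=\lambda(1-\lambda)z^2/(1-\lambda z)^2$.
If $p\le\theta$, take $\lambda=1-\theta$, $s=p$ and $\omega=0$. Then $|1-\lambda z|\le2\theta$, so $\EE\norm w\gtrsim1/\theta$.
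If $p>\theta$, take $\lambda=-(1-\theta)$, $s=\theta$ and $\omega=\pi$. Again $|1-\lambda z|\le2\theta$, so $\EE\norm w\gtrsim\sqrt{\theta p}\;\theta^{-2}\ge1/\theta$.

\medskip\noindent\textbf{\dsgt.}
For $\lambda=-(1-\theta)$ we have $|r_j-w_j|=|j\lambda^j-(j-1)\lambda^{j-1}|\ge j(1-\theta)^j$. Hence $N(\lambda)\gtrsim\theta^{-3/2}$. This last computation also appears in \citet{alghunaim2026}.
\end{proof}

By convexity, Eq.~\eqref{eq:lower} also bounds any weighted average of the values $\EE f(\bbx_t)-f(x^*)$. This is the criterion used in Theorem~\ref{thm:upper} and by \citet{ye2022}.

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, there is a universal constant $c>0$ such that reaching any accuracy $\varepsilon\le cL\bsig^2/(\mu\theta^qT_0)^2$ requires
\begin{equation*}
T=\Omega\left(\frac{\sqrt L\,\bsig}{\mu\,\theta^q\sqrt\varepsilon}\right)
\end{equation*}
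iterations. Over the tunings allowed in that theorem, the smallest exponent in a guarantee of the form~\eqref{eq:form} is exactly $1$ for \ssd, and exactly $1/3$ for \assd{} with positive semi-definite $W$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:lower} gives the stated bound for $T+T_0$. For small $c$ that bound exceeds $2T_0$, so it holds for $T$ as well.
The bound, the range of $\varepsilon$ and the initial error $\Lambda_0\le2\bsig^2/(\mu L)$ do not depend on $m$. Letting $m\to\infty$, then $\varepsilon\to0$, and then $\theta\to0$ in Eq.~\eqref{eq:form} excludes any smaller exponent. Corollary~\ref{cor:upper} attains both exponents.
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item The exponent $1/2$ of \citet{ye2022} is sharp for their parameters. If $p\asymp1-\gamma\asymp\sqrt\theta$, then $b\asymp s_0\asymp\sqrt\theta$, and Cases 2 and 3 give $N(1-\theta)\gtrsim\theta^{-1/2}$. The improvement in Corollary~\ref{cor:upper} therefore requires different parameters.
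\item For \ssd{} with $p\le\theta$, the proof uses only the eigenvalue $1-\theta$. With $p=\theta$, the exponent thus stays at $1$ even for positive semi-definite $W$, where \dsgt{} has exponent $1/2$. Snap-shots taken at this rate help in the worst case but hurt on such networks.
\item The right side of Eq.~\eqref{eq:lower} dominates $\bsig^2/(m\mu T)$ for $T_0\le T\ll m\kappa\theta^{-2q}$. This range is nonempty once $m\gg\theta^{2q-3}\log(1/\theta)$. For such $m$, linear speedup cannot set in before order $m\kappa\theta^{-2q}$ iterations.
\end{itemize}
\end{remark}

\section{Conclusion}

For constant parameters and non-increasing step sizes, the worst-case spectral-gap exponent of \ssd{} is exactly $1$, and that of \assd{} is exactly $1/3$.
The cube root results from a conflict between three sources of error: fresh noise, noise frozen in the snap-shot, and the resonance caused by each refresh.
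Our lower bounds use dense weighted networks and leave room for better rates on particular graphs.
They do not address time-varying $p$ or $\gamma$, non-monotone step sizes, or the optimality of the $\varepsilon^{-1/3}$ term.

\appendix

\section{Useful Lemmas}

\begin{lemma}[Hardy's inequality; \citealp{hardy1952}]\label{lem:hardy}
Every real sequence satisfies $\sum_{k\ge1}\big(\frac1k\sum_{i=1}^ka_i\big)^2\le4\sum_{k\ge1}a_k^2$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
If $Z$ is independent of $G\sim\mathcal N(0,\varsigma^2)$, then $\EE|Z+G|\ge\sqrt{2/\pi}\,\varsigma$.
\end{lemma}
\begin{proof}
By symmetry, $2\EE|Z+G|=\EE|Z+G|+\EE|Z-G|\ge2\EE|G|$.
\end{proof}

\begin{lemma}\label{lem:G}
Let $\gb^*=\nabla F(\one x^*)$ and $G_t=\frac1m\EE\norm{\nabla F(\xb_t)-\gb^*}^2$. Under Assumption~\ref{ass:f}, $G_t\le2L^2X_t+4Le_t$.
\end{lemma}
\begin{proof}
Insert $\nabla F(\one\bbx_t)$. Then use $\norm{\nabla F(\xb_t)-\nabla F(\one\bbx_t)}\le L\norm{\bPi\xb_t}$ and the average over $i$ of the inequality $\norm{\nabla f_i(x)-\nabla f_i(x^*)}^2\le2L\big(f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big)$ at $x=\bbx_t$.
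\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:rep}}

Unrolling the two recursions gives
\begin{equation*}
\tsb_t=\sum_{k=0}^t\tW^{t-k}(\hb_k-\hb_{k-1})_\#,\qquad
\txb_n=\tW^{n-n_0}\txb_{n_0}-\sum_{t=0}^{n-1}\eta_t'\tW^{n-t}\big(\tsb_t+(\gb_t-\hb_t)_\#\big).
\end{equation*}
Substitute the first identity into the second. The first $m$ rows of $\tW^j\mathbf z_\#$ equal $R_j\mathbf z$, so Eq.~\eqref{eq:rep1} follows.
The coefficient of $\hb_t$ there is $(\eta_t'-E_t)R_{n-t}+E_{t+1}R_{n-t-1}$, with $E_n=0$. This proves Eq.~\eqref{eq:rep2}.
Finally, $r_j(1)=1$, so $\one^\top R_j=\one^\top$. Averaging Eq.~\eqref{eq:rep2} with $n_0=0$ gives $\bbx_n=x_0-\sum_{t<n}\eta_t\overline g_t$. \qed

\subsection{Proof of Lemma~\ref{lem:r}}

\emph{Decay.}
If $\lambda<0$, then $\gamma=0$, the eigenvalues of $B$ are $\lambda$ and $0$, and $r_j=\lambda^j$. The decay claims are then immediate.
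Let $\lambda\ge0$. Admissibility gives $\theta\le b\le1$ and $\alpha\ge\theta$, so $\nu(\lambda)\ge\theta$.
The eigenvalues $z_1,z_2$ of $B$ satisfy $z_1+z_2\ge0$, $z_1z_2=\beta\in[0,1)$ and $(1-z_1)(1-z_2)=\alpha$. We have
\begin{equation*}
r_j=z_1^j+(1-z_1)z_2\sum_{i=0}^{j-1}z_1^iz_2^{j-1-i},
\end{equation*}
because both sides obey the same recurrence and agree at $j=0,1$.

If the eigenvalues are real, order them as $0\le z_2\le z_1<1$. Then $b\ge1-z_2$, so $1-z_1\ge\alpha/b$. Also
\begin{equation*}
0\le r_j\le\big(1+j(1-z_1)\big)z_1^j\le2e^{-j(1-z_1)/2}.
\end{equation*}
Otherwise $z_{1,2}=\sqrt\beta\,e^{\pm\ii\omega}$ with $0<\omega\le\pi/2$ and $\sqrt\beta\le e^{-b/2}$. Since $|1-z_1|\le b+2\sin\omega$,
\begin{equation*}
|r_j|\le\beta^{j/2}\Big(1+(b+2\sin\omega)\frac{|\sin j\omega|}{\sin\omega}\Big)\le(3+jb)e^{-jb/2}\le4e^{-jb/4}.
\end{equation*}

\emph{Sums.}
The recurrence for $r_j$ is equivalent to
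\begin{equation}\label{eq:psi}
\psi_{j+1}-\beta\psi_j=\alpha r_j\quad(j\ge0),\qquad\psi_0=0 .
\end{equation}
Summing over $j$ gives $b=\alpha\sum_{j\ge0}r_j$.
Next, multiply Eq.~\eqref{eq:psi} by $r_j$ and use $2r_j\psi_{j+1}=r_j^2-r_{j+1}^2+\psi_{j+1}^2$ and $2r_j\psi_j=r_{j-1}^2-r_j^2-\psi_j^2$. Summing gives
\begin{equation*}
\alpha\sum_{j\ge0}r_j^2=\frac b2+\frac{1+\beta}2\sum_{j\ge1}\psi_j^2 .
\end{equation*}
Since $\det B=\beta$, we have $r_j^2-r_{j+1}r_{j-1}=\alpha\beta^j$. Therefore
\begin{equation*}
4\sum_{j\ge1}\psi_j^2\ge\sum_{j\ge0}(r_{j-1}-r_{j+1})^2=2\sum_{j\ge0}(r_j^2-r_{j+1}r_{j-1})=\frac{2\alpha}b ,
\end{equation*}
which completes Eq.~\eqref{eq:r}.

\emph{Generating function.}
The sequence $\psi_j$ obeys the same recurrence as $r_j$, with $\psi_0=0$ and $\psi_1=\alpha$. Since $\Delta(z)=1-(1+\beta-\alpha)z+\beta z^2$, we get $\sum_j\psi_jz^j=\alpha z/\Delta(z)$. Hence $\Phi(z)=z^2(\alpha/\Delta)'(z)$, which is Eq.~\eqref{eq:Phi}. \qed

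\subsection{Proof of Lemma~\ref{lem:cons}}

Put $\hat\gb_t=\gb_t-\gb^*$, $\hat\hb_t=\hb_t-\gb^*$ and $H_t=\frac1m\EE\|\hat\hb_t\|^2$.
We have $\frac1m\EE\|\hat\gb_t\|^2\le G_t+\bsig^2$. Thus $H_0\le L^2\Lambda_0$ and $H_{t+1}\le(1-p)H_t+p(G_t+\bsig^2)$, and so
\begin{equation}\label{eq:H}
\sum_{t<T}H_t\le\frac{L^2\Lambda_0}p+\sum_{t<T}(G_t+\bsig^2).
\end{equation}

Fix $n\ge1$ and let $Q_j=R_j\bPi$. Extend the step sizes by $\eta_t=\eta_0$ for $t<0$, and put $\Sigma_k=\sum_{t=-\infty}^{k-1}\eta_tQ_{n-t}$.
Apply $\bPi$ to Eq.~\eqref{eq:rep1} with $n_0=0$, and sum $\sum_t\eta_tQ_{n-t}\hat\hb_t$ by parts. This gives
\begin{equation}\label{eq:four}
\begin{aligned}
\bPi\xb_n={}&-\sum_{t=0}^{n-1}\eta_tQ_{n-t}\hat\gb_t+\Sigma_n\hat\hb_{n-1}\\
&-\sum_{t=0}^{n-2}(\Sigma_{t+1}+E_{t+1}Q_{n-t-1})\,\zeta_t(\hat\gb_t-\hat\hb_t)-\big(\Sigma_0\hat\hb_0+E_0Q_n\hb_0\big).
\end{aligned}
\end{equation}
For $j\ge0$ we have $\eta_n\le\eta_{n-j}\le(1+j/t_0)\eta_n$, where $1/t_0\le p\le\nu$.
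Lemma~\ref{lem:r} and Eq.~\eqref{eq:cond} give $\norm{Q_j}_2\le4e^{-\nu j/4}$ and $\|\sum_{j\ge1}Q_j\|_2\le\sqrt V$. Consequently,
\begin{gather*}
\norm{\eta_{n-j}Q_j}_2\lesssim\eta_ne^{-\nu j/8},\qquad
\norm{\Sigma_{n-j}}_2+\norm{E_{n-j}Q_j}_2\lesssim\frac{\eta_n}\nu e^{-\nu j/8},\\
\norm{\Sigma_n}_2\lesssim\eta_n\big(\sqrt V+p/\nu^2\big)\lesssim\eta_n\sqrt V .
\end{gather*}

We bound the mean square of each of the four terms in Eq.~\eqref{eq:four}, divided by $m\eta_n^2$ and up to universal constants. Write $\rho_t=e^{-\nu(n-t)/8}$, so that $\sum_{t<n}\rho_t\lesssim1/\nu$.
\begin{itemize}
\item In the first term, split $\hat\gb_t$ into $\nabla F(\xb_t)-\gb^*$ and a martingale difference. Cauchy--Schwarz for the first part and orthogonality for the second give $\nu^{-1}\sum_{t<n}\rho_tG_t+\bsig^2/\nu$.
\item The second term gives $VH_{n-1}$.
\item In the third term, write $\zeta_t=p+(\zeta_t-p)$. The coin $\zeta_t$ is independent of $\gb_t$, $\hb_t$ and the past, so the summands containing $\zeta_t-p$ are orthogonal. We obtain $(p^2/\nu^3+p/\nu^2)\sum_{t<n}\rho_t(G_t+H_t+\bsig^2)$, and the prefactor is at most $2\nu V$.
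\item The last term gives $\nu^{-2}e^{-\nu n/4}L^2\Lambda_0$.
\end{itemize}
Now sum over $1\le n<T$, using $X_0=0$, $\eta_n^{-2}=\mu^2\omega_n/9$ and Eq.~\eqref{eq:H}. Since $\nu^{-1}\le V\le\nu^{-2}$ and $V/p=\nu^{-3}$, we get
\begin{equation*}
\mu^2\sum_{t<T}\omega_tX_t\lesssim\frac1{\nu^2}\sum_{t<T}G_t+V\bsig^2T+\frac{L^2\Lambda_0}{\nu^3},
\end{equation*}
with a constant that does not depend on $C_0$.
By Lemma~\ref{lem:G} and $\omega_t\ge(C_0\kappa/\nu)^2$,
\begin{equation*}
\frac{G_t}{\nu^2}\le\frac{\mu^2\omega_t}{C_0^2}\Big(2X_t+\frac{4e_t}L\Big).
\end{equation*}
For large $C_0$, the terms in $X_t$ can be moved to the left. Multiplying by $L/\mu^2$ and using $\kappa/\nu\le t_0$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:desc}}

Strong convexity and smoothness at the point $\xb_t^{(i)}$ give
\begin{equation*}
\langle\nabla f_i(\xb_t^{(i)}),\bbx_t-x^*\rangle\ge f_i(\bbx_t)-f_i(x^*)+\frac\mu2\|\xb_t^{(i)}-x^*\|^2-\frac L2\|\xb_t^{(i)}-\bbx_t\|^2 .
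\end{equation*}
Averaging over $i$ yields $\EE\langle\overline g_t,\bbx_t-x^*\rangle\ge e_t+\frac\mu2\EE\norm{\bbx_t-x^*}^2-\frac L2X_t$.
Also $\EE\norm{\overline g_t}^2\le G_t+\bsig^2/m$, because $\one^\top\gb^*=0$ and the agents' samples are independent.
Expand $\norm{\bbx_t-\eta_t\overline g_t-x^*}^2$, and use Lemma~\ref{lem:G} and $\eta_tL\le1/4$. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:window}}

Fix a block of four agents and its unit eigenvector $v$ for $\lambda$.
In this proof, $u_t$, $g_t$ and $h_t$ denote the inner products of $v$ with the first columns of $\xb_t$, $\gb_t$ and $\hb_t$.
Then $g_t=g_t^\circ+\bsig\xi_t$, where the $\xi_t$ are independent standard normal variables and $g_t^\circ$ is a function of $\xb_t$.
Averaged over the blocks, $\EE|u_t|$ is at most $2D_t$, and $\EE|g_t^\circ|$ is at most $2LD_t$ by Eq.~\eqref{eq:props}.

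For the first claim, take $\lambda=1-\theta$. By Eq.~\eqref{eq:rep2}, $u_t$ is the sum of $-\eta_{t-1}r_1\bsig\xi_{t-1}$ and a variable independent of $\xi_{t-1}$. Since $r_1=1-\alpha\ge1/2$, Lemma~\ref{lem:gauss} gives $D_t\gtrsim\eta_{t-1}\bsig$.

For the second claim, Lemma~\ref{lem:r} and the choice of $J$ give
\begin{equation}\label{eq:tails}
\sum_{j\ge1}(|r_j|+j|\psi_j|)\lesssim\theta^{-2},\qquad
\sum_{j>K}(|r_j|+j|\psi_j|)\lesssim\theta,\qquad
|\mathrm{tr}\,B^J|\le2\theta^3,\qquad|\det B^J|\le1 .
\end{equation}
In particular $N\lesssim\theta^{-2}$, so $\varrho\le1$ for small $c_0$.

\emph{Step 1: removing the state at the start of the window.}
Put $n_0=n-K\ge1$ and
\begin{equation*}
\Xi=u_n-(\mathrm{tr}\,B^J)\,u_{n-J}+(\det B^J)\,u_{n_0}.
\end{equation*}
Apply Eq.~\eqref{eq:rep2} with this $n_0$ at the times $n$ and $n-J$. The contributions of $\txb_{n_0}$ cancel by the Cayley--Hamilton theorem for $B^J$. Hence
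\begin{equation*}
-\Xi=\sum_{j=1}^K\hat r_j\,g_{n-j}-\sum_{j=1}^n\hat\phi_j\,h_{n-j}
\end{equation*}
with deterministic coefficients.
The part coming from $u_n$ contributes $\eta_{n-j}r_j$ to $\hat r_j$ and $\psi_j\sum_{t=\max\{n-j+1,n_0\}}^{n-1}\eta_t$ to $\hat\phi_j$.
The part coming from $u_{n-J}$ has $\ell^1$ norm $\lesssim\eta_n\theta$ by Eq.~\eqref{eq:tails}.
All step sizes involved lie in $[\eta_n,(1+\varrho)\eta_n]$. Therefore, for a universal constant $C$,
\begin{equation}\label{eq:approx}
\sum_{j\le K}\big(|\hat r_j-\eta_nr_j|+|\hat\phi_j-\eta_n\phi_j|\big)+\sum_{j>K}|\hat\phi_j|\le C\eta_n(c_0N+\theta)\le\frac{\eta_nN}4 ,
\end{equation}
provided $c_0$ and $\theta_0$ are small.

\emph{Step 2: isolating independent noise.}
Condition on all coins. Then $h_t=g_{\tau(t)}$, where $\tau(t)$ is the last $k<t$ with $\zeta_k=1$, or $0$ if there is none. For \dsgt, $\tau(t)=t$.
Collecting terms gives $-\Xi=\sum_{k<n}\hat a_kg_k$, where $|\hat a_k|\lesssim\eta_n\theta^{-2}$ and $\hat a_k=0$ for $\tau(n_0)<k<n_0$.
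With $\mathcal A=\{\tau(n_0)\}\cup\{n_0,\dots,n-1\}$, we can thus write
\begin{equation*}
-\Xi=Z+\bsig\sum_{k\in\mathcal A}\hat a_k\xi_k+\sum_{k=n_0}^{n-1}\hat a_kg_k^\circ ,
\end{equation*}
where $Z$ depends only on the coins and on the samples drawn before time $\tau(n_0)$.
Given the coins, the middle sum is Gaussian and independent of $Z$. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:Xi}
\bsig\,\EE\norm{(\hat a_k)_{k\in\mathcal A}}\lesssim\EE|\Xi|+\frac{\eta_n}{\theta^2}\sum_{k=n_0}^{n-1}\EE|g_k^\circ| .
\end{equation}

\emph{Step 3: comparison with the noise factor.}
In Definition~\ref{def:N}, take $\chi_j=\zeta_{n-j}$ for $j\le K$. Let $a^K$ be the vector $r-w$ computed after setting $r_j=\phi_j=0$ for $j>K$.
By Eq.~\eqref{eq:tails}, $\|a^K\|\ge\norm{r-w}-N/4$ for small $\theta_0$.
The vector $a^K$ is supported on the indices $1,\dots,K$ and $\ell(K)$. These correspond to the times $n-1,\dots,n_0$ and $\tau(n_0)$ that make up $\mathcal A$.
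Under this correspondence, Eq.~\eqref{eq:approx} bounds the $\ell^1$ distance between $(\hat a_k)_{k\in\mathcal A}$ and $\eta_na^K$.
Hence $\EE\norm{(\hat a_k)_{k\in\mathcal A}}\ge\eta_nN/2$.
Inserting this into Eq.~\eqref{eq:Xi} and averaging over the blocks proves Eq.~\eqref{eq:window}. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Increasing $T$ enlarges the set of allowed outputs, so we may assume $T\ge T_0$. Then $T\gtrsim\kappa K\theta^{-2}$.
Put $Y_t=\EE\,\overline y_t$ and $D_*=\bsig N/(\mu T)$. We will prove
\begin{equation}\label{eq:Y}
Y_n\gtrsim\sqrt\kappa\,D_*\qquad\text{for all }0\le n\le T .
\end{equation}
The same bound then holds for the mean of the second coordinate of $\hat x$. The lemma follows from $f(u,y)\ge\mu y^2/2$ and Jensen's inequality.

For $n=0$, we have $Y_0=\sqrt\kappa\,\bsig/L\gtrsim\sqrt\kappa D_*$, because $N\lesssim\theta^{-2}$.
Lemma~\ref{lem:rep} and Eq.~\eqref{eq:props} give
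\begin{equation*}
Y_{t+1}\ge(1-2\mu\eta_t)Y_t+2\mu\eta_t\cdot\frac{\sqrt\kappa}4D_t ,\qquad 0\le2\mu\eta_t\le\frac12 .
\end{equation*}
In particular $Y_1\ge Y_0/2$. Fix $1\le n\le T$ and unroll from time $1$:
\begin{equation}\label{eq:unroll}
Y_n\ge\pi_0\frac{Y_0}2+\frac{\sqrt\kappa}4\sum_{t=1}^{n-1}\pi_tD_t,\qquad
\pi_0=\prod_{j=1}^{n-1}(1-2\mu\eta_j),\quad\pi_t=2\mu\eta_t\prod_{j=t+1}^{n-1}(1-2\mu\eta_j).
\end{equation}
The weights $\pi_0,\dots,\pi_{n-1}$ are nonnegative and sum to one.
Put $\eta_*=1/(8\mu T)$ and $\eta^*=\varrho/(16\mu K)$. Assign each $t\in\{1,\dots,n-1\}$ to the first of the following four classes that applies.

\emph{Large times: $\eta_t>\eta^*$.} By the first claim of Lemma~\ref{lem:window}, $D_t\gtrsim\eta^*\bsig\asymp\bsig N\theta^2/(\mu K)\gtrsim D_*$.

\emph{Small times: $\eta_t<\eta_*$.} Their total weight is at most $2\mu\eta_*T=1/4$.

\emph{Regular times: $t>K$ and $\eta_{t-K}\le(1+\varrho)\eta_t$.}
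Multiply Eq.~\eqref{eq:window} at time $t$ by $\eta_*/\eta_t\le1$. Since $\eta_*L\theta^{-2}\lesssim1/K$, this gives
\begin{equation*}
D_*\lesssim D_t+D_{t-J}+D_{t-K}+\frac1K\sum_{k=t-K}^{t-1}D_k .
\end{equation*}
For $t-K\le k\le t$ we have $\eta_t\le\eta_k\le2\eta^*$, and so $\pi_k/\pi_t\ge1-4\mu K\eta^*\ge3/4$.
Multiplying by $\pi_t$ and summing over the regular times yields
\begin{equation*}
D_*\sum_{t\text{ regular}}\pi_t\lesssim\sum_{k=1}^{n-1}\pi_kD_k .
\end{equation*}

\emph{Remaining times.} Let $t<t'$ be two such times in the same residue class modulo $K$. Then $t'>K$, so $(1+\varrho)\eta_{t'}<\eta_{t'-K}\le\eta_t\le\eta^*$.
The step sizes at the remaining times of one residue class therefore sum to at most $2\eta^*/\varrho$. The total weight of all remaining times is at most $4\mu K\eta^*/\varrho=1/4$.

It follows that the index $0$, the large times and the regular times together carry weight at least $1/2$. With Eq.~\eqref{eq:unroll}, this proves Eq.~\eqref{eq:Y}. \qed

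\subsection{Proof of Lemma~\ref{lem:N}}

Write $a=r-w$ and $N=N(\lambda)$. Since $\EE\norm w\le N+\norm r$, the first claim reduces to $1+N\gtrsim\norm r$.

Suppose $p\le1/2$. If $\chi_k=0$, then $a_k=r_k$. By Jensen's inequality,
\begin{equation*}
N\ge\EE\norm{\big((1-\chi_k)r_k\big)_{k\ge1}}\ge\norm r/2 .
\end{equation*}
Suppose $p>1/2$. If $\chi_k=1$, then $\sum_{i\le k}w_i=\sum_{j<k}\phi_j$. Since $r_j-\phi_j=jr_j-(j-1)r_{j-1}$, for such $k$ we get
\begin{equation*}
\frac1k\sum_{i=1}^ka_i=\frac{(k-1)r_{k-1}+r_k}k=r_{k-1}-\frac{\psi_k}k .
\end{equation*}
Lemma~\ref{lem:hardy}, Jensen's inequality and $|\psi_k|\le8$ give
\begin{equation*}
2N\ge\EE\norm{\big(\chi_k(r_{k-1}-\psi_k/k)\big)_{k\ge1}}\ge\frac12\big(\norm r-11\big).
\end{equation*}
This proves the first claim.

For Eq.~\eqref{eq:test}, put $\rho=1-s/p\in[0,1)$ and define the random test sequence
\begin{equation*}
v_k=\chi_k\,\rho^{\chi_1+\dots+\chi_{k-1}}e^{\ii\omega k},\qquad\text{with }0^0=1 .
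\end{equation*}
It satisfies $\norm v^2\le1/(1-\rho^2)\le p/s$.
We have $v_{\ell(j)}=\rho^{\chi_1+\dots+\chi_j}e^{\ii\omega\ell(j)}$, and $\ell(j)-j$ is a geometric variable independent of $\chi_1,\dots,\chi_j$. Hence
\begin{equation*}
\EE\,v_{\ell(j)}=(1-s)^je^{\ii\omega j}\cdot\frac{pe^{\ii\omega}}{1-(1-p)e^{\ii\omega}} .
\end{equation*}
The denominator has modulus at most $p+\omega$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sqrt{\frac ps}\;\EE\norm w\ge\Big|\EE\sum_kw_kv_k\Big|=\Big|\sum_j\phi_j\,\EE\,v_{\ell(j)}\Big|\ge\frac p{p+\omega}\,\big|\Phi\big((1-s)e^{\ii\omega}\big)\big| ,
\end{equation*}
which is Eq.~\eqref{eq:test}. \qed

\end{document}
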